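# Generalized convexity at minimum points of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function is generalized convex if its Hessian with respect to some linear connection is positive semidefinite. C. L. Pripoae and G. T. Pripoae studied this property for the seven families of minimum points in Vasiliev's classification, and asked for an invariant which decides it. We give a necessary and sufficient condition for all minimum points of finite type, in every dimension and corank. These include all isolated minimum points of analytic functions. In suitable coordinates the function must be comparable with a sum of even powers, and a quantity κ, formed from its first and second derivatives, must be less than +∞.

At a minimum point of finite type and corank at most two, generalized convexity is equivalent to classic convexity in some chart. On the other hand, we construct a polynomial in six variables which is generalized convex near such a point of corank six, but is not convex there for any Riemannian metric. We also correct the earlier list for Vasiliev's families.

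**M.S.C. 2020:** 53B05, 58K05, 90C25, 90C26.

**Key words:** generalized convexity; linear connection; degenerate minimum point; finite type; finite determinacy.

## 1 Introduction

A function which is not convex in the given coordinates may be convex along the geodesics of another geometry, and can then be minimized by convex methods. The Riemannian theory is developed in the books of Udrişte [10] and Rapcsák [8]. C. L. Pripoae and G. T. Pripoae [5] allowed arbitrary linear connections, and proved in [6] that a suitable connection exists when all critical points are nondegenerate minima.

In [7] they turned to degenerate minima, using the classification of Vasiliev ([11], [1]). It covers the points of codimension $l<16$, all of corank at most two. Their main result ([7], Theorem 3.3) lists normal forms which ensure generalized convexity. Their paper ends by asking for an invariant which separates the minimum points that can be made convex from the others.

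The closest later work is that of Wang and Ye [12]. They show that the Hessian must be semidefinite at critical points, and that Riemannian convexity near the critical set is sufficient. They also settle the cases of univariate, quadratic, monomial and additively separable polynomials. Boumal, Criscitiello and Rebjock [3] construct convexifying metrics for globally Polyak–Łojasiewicz functions on contractible manifolds; isolated minima of such functions are nondegenerate. For a related problem, the convexification of hypersurfaces of finite type by holomorphic coordinates, see Kolář [4].

In this paper we answer the question of [7] for all minimum points *of finite type*, that is, those near which $f(x)-f(x_0)\ge c|x-x_0|^N$ for some $c>0$ and $N$. Theorem 3.3 gives a necessary and sufficient local condition and Theorem 3.4 gives its global form. No classification is used, and there is no bound on the codimension or the corank. The first step (Lemma 3.1) extends to linear connections the decomposition of classic convex functions of finite type due to Schulz [9].

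It follows that, at such a point, generalized convexity depends only on a jet of explicit order, and that it is decidable for rational polynomials with finitely many critical points (Corollary 3.5). For Vasiliev's families we give the exact list (Corollary 3.7); family III has to be removed from Theorem 3.3 of [7]. In §4 we show that the sufficient condition of Wang and Ye is also necessary at minimum points of finite type and corank at most two, but not in corank six.

## 2 Generalized convexity and adapted charts

All functions, charts, metrics and connections are of class $C^\infty$. Let $f$ be a function on an $n$-dimensional manifold $M$ and let $\nabla$ be a linear connection. In a chart, the Hessian of $f$ is
$$H^\nabla_f(v,v)=D^2f(v,v)-df(\Gamma(v,v)),\qquad \Gamma(v,v)=\sum\Gamma^k_{ij}v^iv^j\partial_k .\tag{2.1}$$
Only the symmetric part of $\nabla$ enters, so we take all connections symmetric. The function $f$ is *generalized convex* if $H_f^\nabla\ge0$ on $M$ for some $\nabla$. It is generalized convex *near* $x_0$ if this holds on a neighborhood of $x_0$.

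In local arguments, charts are centered at $x_0$ and $f(x_0)=0$. We write $A\lesssim B$ if $A\le CB$ near $x_0$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

**Remarks 2.1.** (i) On the set of regular points choose a vector field $Y$ with $Yf=1$, a metric $g$ and a connection $\nabla^0$. The Hessian of $f$ for $\nabla^0+(H^{\nabla^0}_f-g)\otimes Y$ equals $g$. If connections are glued by a partition of unity, their Hessians are glued by the same partition. Hence $f$ is generalized convex if and only if it is so near each critical point ([7], [12]).

(ii) If $H^\nabla_f\ge0$, then $f$ is convex along geodesics, so each critical point is a local minimum. Moreover, the first nonzero Taylor form of $f$ at that point is convex, because the last term of (2.1) has higher order than the Hessian of this form.

(iii) The function $f(x)+|u|^2$ is generalized convex near $0$ if and only if $f$ is. In one direction use the product connection. In the other, restrict (2.1) to $u=0$ and to vectors in the $x$-directions; the derivatives with respect to $u$ vanish there.

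(iv) A strict local minimum of an analytic function has finite type, by the Łojasiewicz inequality. So does a smooth local minimum of finite Milnor number $\mu$, since $|x|^{2\mu}\lesssim|df|^2\lesssim f$. This includes all the points in Vasiliev's list.

We call a chart *adapted* to $f$ if there are even integers $2\le m_1\le\dots\le m_n$ such that
$$f\asymp\rho,\qquad \rho(x)=x_1^{m_1}+\dots+x_n^{m_n}.$$
The exponents do not depend on the adapted chart. Indeed, the initial velocities of the smooth curves $\gamma$ from $x_0$ with $f(\gamma(s))=O(|s|^m)$ form the span of the $\partial_i$ with $m_i\ge m$.

Give $x_i$ the weight $w_i=1/m_i$, and put
$$\delta_t x=(t^{w_1}x_1,\dots,t^{w_n}x_n),\qquad E=\sum w_ix_i\partial_i .$$
Suppose only that $f=O(\rho)$. Then the Taylor series of $f$ has no monomial of weight less than $1$. If $P$ is its part of weight $1$, Taylor's formula gives
$$t^{-1}f\circ\delta_t\longrightarrow P\qquad(t\to0^+),\tag{2.2}$$
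with all derivatives, uniformly on compact sets. The chart is adapted exactly when $P>0$ outside the origin. In that case, applying (2.2) on $\{\rho=1\}$, we get
$$\partial_if=O(\rho^{1-w_i}),\qquad \partial_i\partial_jf=O(\rho^{1-w_i-w_j}),\qquad Ef=(1+o(1))f.\tag{2.3}$$

## 3 Necessary and sufficient conditions for generalized convexity

Fix an adapted chart. Let $\mathfrak n$ be the finite dimensional space spanned by the monomial vector fields $x^\alpha\partial_k$ with $\sum_i\alpha_iw_i<w_k$. When all exponents are equal, $\mathfrak n$ consists of the constant fields.

A nonempty finite system of points $p_a\ne0$ and vectors $v_a\neq0$ is *balanced* if
$$\sum_a (Xf)(p_a)\,v_a\otimes v_a=0\qquad\text{for all }X\in\mathfrak n .$$
Define
$$\kappa(f,x_0)=\lim_{r\to0^+}\ \sup\ \frac{-\sum_aD^2f(p_a)(v_a,v_a)}{\sum_a f(p_a)|v_a|^2}\in[-\infty,+\infty],\tag{3.1}$$
where the supremum runs over the balanced systems with all $|p_a|<r$. No connection appears in this definition. The value of $\kappa$ may depend on the adapted chart, but Theorem 3.3 will show that the condition $\kappa<+\infty$ does not.

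We first prove that generalized convexity produces an adapted chart. For the flat connection this is due to Schulz [9], and the flag of subspaces at the end of the proof is taken from that work. The new point is inequality (3.2), which is not evident when the connection has curvature.

**Lemma 3.1.** *Let $x_0$ be a minimum point of finite type, and suppose that $H_f^\nabla\ge0$ near $x_0$. Then some normal chart of $\nabla$ at $x_0$ is adapted to $f$.*

*Proof.* We work in a normal chart, where $|x|^N\lesssim f\lesssim|x|^2$ for some integer $N\geq 2$. Lines through the origin are geodesics, so $f(sx)\le sf(x)$ for $0\le s\le1$. We claim that, for small $x$ and $y$,
$$f(x\pm y)\le C\max\{f(x),f(y)\}.\tag{3.2}$$

The geodesic midpoint $\operatorname{mid}(p,q)$ is smooth near $(0,0)$, with linear part $(p+q)/2$. Put
$$B(p_1,\dots,p_n)=\operatorname{mid}\big(p_1,\operatorname{mid}(p_2,\dots,\operatorname{mid}(p_{n-1},p_n)\dots)\big),$$
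with $B(p_1)=p_1$ if $n=1$. The linear part of $B$ is $\sum\beta_ip_i$ with all $\beta_i>0$, and $f(B(p_1,\dots,p_n))\le\max_if(p_i)$.

Let $K_t$ be the set $\{f\le t\}$ in a fixed small closed ball. For small $t>0$ it contains a ball of radius $ct^{1/2}$ and lies in a ball of radius $Ct^{1/N}$, both centered at $0$. Choose $e_1,\dots,e_n\in K_t$ with $|\det(e_1,\dots,e_n)|$ maximal, and let $A_t$ be the matrix with these columns. By Cramer's rule, $A_t^{-1}K_t\subset[-1,1]^n$. Thus
$$\|A_t\|=O(t^{1/N}),\qquad\|A_t^{-1}\|=O(t^{-1/2}).$$
The map
$$G_t(s)=A_t^{-1}B(s_1e_1,\dots,s_ne_n)$$
sends $[0,1]^n$ into $[-1,1]^n$, and $dG_t(0)=\operatorname{diag}(\beta_i)$. On $[0,1]^n$ it differs from its Taylor polynomial of degree $N$ by $O(t^{-1/2}t^{(N+1)/N})=o(1)$. These Taylor polynomials therefore have bounded coefficients. In the same way, $f\circ A_t=\phi_t+o(t)$ on $[-2,2]^n$, where $\phi_t$ is a polynomial of degree at most $N$.

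Let $L_t$ be the maximum of $|\phi_t|$ on $[-2,2]^n$, and suppose that $L_t/t\to\infty$ along a sequence $t\to0$. Passing to a subsequence, $\phi_t/L_t$ tends to a nonzero polynomial $\phi$, and $G_t$ tends uniformly on $[0,1]^n$ to a polynomial map $G$ with $dG(0)$ invertible. Since $0\le f(A_tG_t(s))\le t$, the polynomial $\phi$ vanishes on $G([0,1]^n)$. This set has interior points, which is a contradiction.

Hence $f\le Ct$ on $A_t[-2,2]^n$, a set which contains $x\pm y$ for all $x,y\in K_t$. This proves (3.2).

By (3.2), each set $V_m=\{v:f(sv)=O(|s|^m)\}$ is a linear subspace. We have $V_2=\mathbb R^n$ and $V_{N+1}=0$. After a linear change of coordinates, $V_m$ is spanned by the coordinate vectors with $m_i\ge m$, where $m_1\le\dots\le m_n$ are the orders of $f$ on the axes. These orders are even because $f\ge0$. Repeated use of (3.2) gives $f\lesssim\rho$, so (2.2) applies.

The limit $P\geq0$ satisfies (3.2) on $\mathbb R^n$, and $P(sx)\le sP(x)$ for $0\le s\le1$. Its zero set $Z$ is therefore a linear subspace. Being invariant under $\delta_t$, it is the sum of its intersections with the eigenspaces of $\delta_t$. If $v\ne0$ is in the eigenspace of weight $1/m$, then $v\notin V_{m+1}$, so $P(v)=\lim t^{-1}f(t^{1/m}v)>0$. Hence $Z=0$ and the chart is adapted. □

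**Lemma 3.2.** *In an adapted chart, if $X\in\mathfrak n$ and $Xf\le0$ near the origin, then $X=0$.*

*Proof.* Give $x^\alpha\partial_k$ the degree $\sum\alpha_iw_i-w_k$. Suppose $X\neq0$, and let $X_d$ be its nonzero component of lowest degree $d$. By (2.2), $t^{-1-d}(Xf)\circ\delta_t\to X_dP$, so $X_dP\le0$ on $\mathbb R^n$.

The $k$-th coefficient of $X_d$ involves only variables of weight less than $w_k$. Integrating in order of increasing weight, we see that every integral curve of $X_d$ is polynomial in time. Since $P$ is proper and does not increase along it, such a curve is bounded for positive time, and hence constant. Thus $X_d=0$, a contradiction. □

Let $W$ be the space of symmetric matrices $X=(X_{ij})$ with entries in $\mathfrak n$. For $X\in W$ and $v\in\mathbb R^n$, write $X(v,v)=\sum v^iv^jX_{ij}\in\mathfrak n$.

**Theorem 3.3.** *Let $x_0$ be a minimum point of finite type of $f$, with $f(x_0)=0$. If there is no adapted chart at $x_0$, then $f$ is not generalized convex near $x_0$. In any adapted chart, the following are equivalent:*

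*(a) $f$ is generalized convex near $x_0$;*

*(b) there are a connection $\nabla$ and a constant $C$ such that $H^\nabla_f(v,v)\ge-Cf|v|^2$ near $x_0$;*

*(c) there are $X\in W$ and $C\ge0$ such that, near $x_0$ and for all $v$,*
$$D^2f(v,v)-X(v,v)f+Cf|v|^2\ge0;\tag{3.3}$$

*(d) $\kappa(f,x_0)<+\infty$.*

*If (3.3) holds, the connection with polynomial coefficients*
$$\nabla_{\partial_i}\partial_j=X_{ij}-2(C+1)\delta_{ij}E\tag{3.4}$$
*satisfies $H^\nabla_f(v,v)\ge f|v|^2$ near $x_0$.*

*Proof.* The first assertion is Lemma 3.1, and (a) ⇒ (b) is trivial.

(b) ⇒ (c). Let $X^k_{ij}$ be the part of weight less than $w_k$ in the Taylor series of $\Gamma_{ij}^k$. Then $X_{ij}=\sum_kX^k_{ij}\partial_k$ lies in $\mathfrak n$, and $\Gamma^k_{ij}-X^k_{ij}=O(\rho^{w_k})$. By (2.3), replacing $\Gamma$ by $X$ changes the Hessian by $O(f)$.

(c) ⇒ (a). By (2.3), $Ef\ge f/2$ near $x_0$. For the connection (3.4) we obtain
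$$H_f^\nabla(v,v)=D^2f(v,v)-X(v,v)f+2(C+1)(Ef)|v|^2\ge f|v|^2 .$$

(c) ⇒ (d). Add the inequalities (3.3) over a balanced system. The terms containing $X$ cancel, so $\kappa\le C$.

(d) ⇒ (c). We use a duality argument of Farkas type. Choose $C\geq0$ and a punctured ball $U$ such that the quotient in (3.1) is at most $C$ for all balanced systems in $U$. For $p\in U$ and $v\in\mathbb R^n$, define $\lambda_{p,v}\in W^*$ and $h(p,v)\in\mathbb R$ by
$$\lambda_{p,v}(X)=(X(v,v)f)(p),\qquad h(p,v)=D^2f(p)(v,v)+Cf(p)|v|^2 .$$
Our choice means that
$$\sum_a\lambda_{p_a,v_a}=0\quad\Longrightarrow\quad\sum_ah(p_a,v_a)\ge0.\tag{3.5}$$

The finite sums of the $\lambda_{p,v}$ form a convex cone, since positive factors can be absorbed in $v$. This cone is all of $W^*$. Otherwise it would lie in a closed half-space, and some nonzero $X\in W$ would satisfy $X(v,v)f\le0$ on $U$ for every $v$, contrary to Lemma 3.2. Hence
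$$\psi(\lambda)=\inf\Big\{\sum_ah(p_a,v_a):\ \sum_a\lambda_{p_a,v_a}=\lambda\Big\}$$
is less than $+\infty$ for every $\lambda\in W^*$. Adjoining a fixed representation of $-\lambda$ and using (3.5), we also get $\psi(\lambda)>-\infty$.

The function $\psi$ is subadditive and positively homogeneous. By the Hahn–Banach theorem there is $X\in W=W^{**}$ with $\lambda(X)\le \psi(\lambda)$ for all $\lambda$. In particular $\lambda_{p,v}(X)\le h(p,v)$, which is (3.3) on $U$. It extends to the origin by continuity. □

By Carathéodory's theorem for cones, applied to the vectors $(\lambda_{p,v},h(p,v))$, systems of at most $\dim W+1$ pairs suffice in (3.1).

We can now state the global result. By Remark 2.1(iv), its hypothesis holds for every analytic function with isolated critical points, and for every smooth function whose critical points have finite Milnor number.

**Theorem 3.4.** *Let $f$ be a smooth function on a manifold $M$, all of whose local minimum points have finite type. Then $f$ is generalized convex if and only if every critical point $x_0$ is a local minimum at which $f-f(x_0)$ has an adapted chart and $\kappa(f-f(x_0),x_0)<+\infty$. In this case the connection can be chosen so that the Hessian is positive definite at all regular points.*

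*Proof.* Necessity follows from Remark 2.1(ii) and Theorem 3.3. For sufficiency, glue the connections (3.4) and the connection of Remark 2.1(i) by a partition of unity. Each of their Hessians is semidefinite on its domain and positive definite at the regular points of that domain. □

**Corollary 3.5.** *(i) Suppose that $f$ has an adapted chart at $x_0$, with largest exponent $m_n$. Let $\tilde f=uf+R$, where $u>0$ and $R=O(|x|^{m_n+2})$ are smooth. Then $\tilde f$ is generalized convex near $x_0$ if and only if $f$ is. In particular, the $(m_n+1)$-jet decides the question. The $m_n$-jet does not always do so.*

*(ii) There is an algorithm which decides whether a polynomial with rational coefficients and finitely many real critical points is generalized convex on $\mathbb R^n$.*

*Proof.* (i) The chart is also adapted to $\tilde f$, and the relation between $f$ and $\tilde f$ is symmetric. Suppose $H^\nabla_f\ge0$, and define $\nabla'$ by $\Gamma'(v,v)=\Gamma(v,v)+2u^{-1}du(v)\,v$. Since $|x|^{m_n}\lesssim f$, formula (2.1) gives $H^{\nabla'}_{\tilde f}=uH^\nabla_f+O(f)$. So $\tilde f$ satisfies (b).

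For the last assertion, take $f=x^6+y^6+x^3y^4$. Its $6$-jet is convex, and $\mathfrak n$ consists of the constant fields. Suppose that (3.3) holds. Taking $v=\partial_x$ and averaging over the points $(x,\pm y)$, we get $f_{xx}-\alpha f_x+Cf\ge0$ for a constant $\alpha$. At $(x,y)=(-s^4/2,s^3)$ the left side equals $-\frac98s^{16}+O(s^{18})$, a contradiction.

(ii) We use the Tarski–Seidenberg decision procedure [2] at each critical point. First decide whether the point is a local minimum; if it is not, the answer is negative. If it is, it is a strict minimum, so it has finite type, and a valid exponent $N$ can be found by successive trials.

If $f$ is generalized convex near the point, Theorem 3.3 gives a connection with $H^\nabla_f(v,v)\ge cf|v|^2$, $c>0$. Replacing its coefficients in the original coordinates by their Taylor polynomials of degree $N-1$ changes the Hessian by $O(|x|^N|df|)=o(f)$. So it suffices to decide whether some polynomial coefficients of degree less than $N$ give $H_f^\nabla\ge0$ on some ball around the point. This is a first order sentence over the real numbers. We conclude by Remark 2.1(i). □

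When the exponents are equal, the criterion involves only two Taylor forms.

**Corollary 3.6.** *Let $f=P+Q+O(|x|^{m+2})$ be smooth, where $P$ and $Q$ are forms of degrees $m$ and $m+1$, and $P>0$ outside the origin. Then $f$ is generalized convex near $0$ if and only if there are constants $c^k_{ij}$ and $C>0$ such that*
$$\Big(D^2Q(x)(v,v)-\sum c^k_{ij}v^iv^j\partial_kP(x)\Big)^2\le C\,D^2P(x)(v,v)\qquad\text{for }|x|=|v|=1 .$$

*Proof.* Here $X_{ij}=\sum_k c^k_{ij}\partial_k$. Put $A=D^2P(x)(v,v)$, and let $B$ be the expression in parentheses. Evaluate (3.3) at $sx$ and divide by $s^{m-2}$, noting that $m$ is even. Condition (c) then says that $A+sB+C's^2\ge0$ for some $C'$ and all small $s$ of either sign. This forces $A\ge0$. Since $B$ is bounded, we may enlarge $C'$ so that the inequality holds for all real $s$, which means $B^2\le4C'A$. The converse is immediate. □

For comparison with [7], we recall Vasiliev's normal forms, up to a constant and a positive definite quadratic form in the remaining variables:

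- (I) $x^{2k}$, $k\ge1$;
- (II) $x^4+ax^2y^2+y^4$, $a>-2$, $a\ne2$;
- (III) $x^4+x^2y^2+ay^{4+2r}$, $a>0$, $r\ge1$;
- (IV) $x^{4+2r}+ax^2y^2+y^{4+2q}$, $a>0$, $r,q\ge1$;
- (V) $(x^2+y^2)^2+ay^{4+r}$, $a\ne0$, $r\ge1$;
- (VI) $x^4+(a+by)x^2y^3+y^6$, $a^2<4$;
- (VII) $(x^2+y^3)^2+(a+by)x^2y^{3+q}$, $(-1)^qa<0$, $q\geq1$.

**Corollary 3.7.** *Suppose that each critical point of $f$ has one of these normal forms. Then $f$ is generalized convex if and only if each of them belongs to I, to II with $0\le a\le6$, to V, or to VI with $a=0$ and $b\ge0$.*

*Proof.* By Remarks 2.1(i) and (iii), it suffices to examine the normal forms near the origin. Family I is convex. The form II is convex exactly for $0\le a\le6$, and the quartic parts of III and IV are not convex. So Remark 2.1(ii) settles II, III and IV. In V, the Hessian of the quartic part is at least $4(x^2+y^2)I$, which dominates the remainder.

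In VI and VII we have $df(0,y)=O(y^5)$. Hence $H_f^\nabla(\partial_x,\partial_x)$ at $(0,y)$ equals $2ay^3+2by^4+O(y^5)$ and $4y^3+O(y^4)$, respectively. This excludes VII, and forces $a=0$, $b\ge0$ in VI. In that remaining case $f_{xx}\ge12x^2$, $f_{yy}\ge30y^4$ and $f_{xy}=8bxy^3$, so $f$ is convex near $0$. □

The local conclusions on generalized convexity agree with those of [7], except for family III. For that family and any connection, the Hessian at $(s,2s)$ takes the value $-12s^2+O(s^3)$ on the vector $(1,-4)$. The inequality $(H_f^\nabla)_{22}\ge4y^2$ used in [7] fails on the line $x=0$.

## 4 Comparison with classic and Riemannian convexity

Every generalized convex normal form in Corollary 3.7 is classic convex near the origin. The next theorem shows that this reflects a general fact in corank at most two. By the corank we mean the dimension of the kernel of the Hessian at the critical point.

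**Theorem 4.1.** *Let $x_0$ be a minimum point of finite type and corank at most two. Then $f$ is generalized convex near $x_0$ if and only if it is classic convex in some chart around $x_0$.*

*Proof.* Only the direct implication needs proof. If $n=1$, then $f$ is an even power of a coordinate. Otherwise the splitting lemma and Remark 2.1(iii) reduce the statement to $n=2$. Let $H_f^\nabla\ge0$. Lemma 3.1 gives a normal chart with $f\asymp\rho=x^p+y^q$ and $p\le q$.

*Step 1: a chart in which $f$ is almost convex.* Let $e(y)$ be the parallel transport of $\partial_x$ along the geodesic $y\mapsto(0,y)$. Pass to the Fermi chart $(x,y)\mapsto\exp_{(0,y)}(xe(y))$. The old coordinates are $x(1+o(1))$ and $y+O(x)$, so the new chart is adapted with the same exponents. In it, $\Gamma$ vanishes on $x=0$. By (2.3), $|x||df|=O(f)$. Hence, for some $C_0$,
$$\tilde H:=D^2f+C_0fI\ge0 .$$
Rescaling this inequality by (2.2) shows that $P$ is convex. Put $z=(x,y)$, $r=|z|$ and $\Lambda(v)=f|v|^2+\tilde H(v,v)$.

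*Step 2: reduction to an inequality for a cubic map.* Suppose that there are cubic forms $Y^1$ and $Y^2$, divisible by $x$ and $y$ respectively, and a constant $c>0$, such that
$$f_xD^2Y^1(v,v)+f_yD^2Y^2(v,v)\ge cf|v|^2-o(1)\Lambda(v),\tag{4.1}$$
and such that both terms on the left are $O(\Lambda(v))$. Here and below, $o(1)$ is uniform in $v$ as $z\to0$.

Fix $K>C_0/c$ and take the components of $z-KY(z)$ as new coordinates. The Hessian of $f$ for their flat connection is
$$D^2f(v,v)+K\,df\big((I-K\,DY)^{-1}D^2Y(v,v)\big).$$
We have $DY=O(r^2)$, $\partial_yY^1=O(|x|r)$ and $\partial_xY^2=O(|y|r)$. Also, $xf_x$ and $yf_y$ are $O(f)$. The covector $df\circ(I-K\,DY)^{-1}$ therefore has the components $(1+O(r^2))f_x+O(rf)$ and $(1+O(r^2))f_y+O(rf)$. So the new Hessian is at least
$$\tilde H(v,v)+(Kc-C_0)f|v|^2-o(1)\Lambda(v),$$
which is nonnegative near the origin. It remains to construct $Y$.

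*Step 3: the case $p=q$.* Take $Y=r^2z$. Both terms on the left of (4.1) are $O(f|v|^2)$, and their sum is
$$2|v|^2df(z)+4\langle z,v\rangle df(v).$$
Euler's identity gives $df(z)=(p+o(1))f$ and $(p-1)df(v)=\tilde H(z,v)+O(f|v|)$. Since $\tilde H(z,z)\lesssim f$, the Cauchy–Schwarz inequality shows that $\langle z,v\rangle df(v)=O(r\Lambda(v))$. This proves (4.1).

*Step 4: the case $p<q$.* We use the classical inequality $|h|\lesssim|xh_x|+|yh_y|$, valid for any polynomial with $h(0)=0$. If it failed, the curve selection lemma [2] would give an analytic arc from the origin on which $h\ne0$ and $|xh_x|+|yh_y|=o(|h|)$. But on such an arc, with parameter $s$, we have $|h|\lesssim|s\,dh/ds|\lesssim|xh_x|+|yh_y|$.

Apply this inequality to the Taylor polynomial of $f_x$ of degree $q$. Since $x^2\tilde H_{11}$ and $y^2\tilde H_{22}$ are $O(f)$, and $\tilde H_{12}^2\le\tilde H_{11}\tilde H_{22}$, we get
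$$|f_x|\lesssim|xf_{xx}|+|yf_{xy}|+f\lesssim(f\tilde H_{11})^{1/2}+f .$$
For $v=(a,b)$, the triangle inequality gives $|a|\tilde H_{11}^{1/2}\le\tilde H(v,v)^{1/2}+|b|\tilde H_{22}^{1/2}$. Together with (2.3), this yields
$$|ab\,yf_x|\le C_1b^2|y|\rho^{1-1/q}+o(1)\Lambda(v).\tag{4.2}$$

Now take
$$Y^1=\varepsilon xy^2+\frac{x^3}{6p},\qquad Y^2=y^3+\frac{x^2y}{2q},\qquad\varepsilon>0.$$
The left side of (4.1) equals
$$a^2Ef+b^2(6yf_y+2\varepsilon xf_x)+4\varepsilon ab\,yf_x+\tfrac2q\,ab\,xf_y .$$
Here $xf_y=o(f)$, because $p<q$. By (2.3) and (4.2), both terms in (4.1) are $O(\Lambda(v))$. By (2.2) and (4.2), inequality (4.1) will follow if
$$6yP_y+\varepsilon\,(2xP_x-4C_1|y|)>0\qquad\text{on }\{\rho=1\}.\tag{4.3}$$

No monomial $x^iy$ has weight $1$, so $P_y(x,0)=0$. As $P(x,\cdot)$ is a nonconstant convex polynomial, $yP_y>0$ for $y\ne0$. At the two points of $\{\rho=1\}$ with $y=0$, the factor of $\varepsilon$ equals $2pP>0$. So (4.3) holds on a fixed neighborhood of these points for every $\varepsilon>0$. On the rest of the curve it holds for small $\varepsilon$, by compactness. □

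In higher corank, even Riemannian metrics do not suffice. We construct a function whose Hessian degenerates in so many directions that it prescribes part of the curvature of every convexifying connection.

**Theorem 4.2.** *There is a polynomial on $\mathbb R^6$, with a minimum point of finite type and corank six at the origin, which is generalized convex near the origin but is not convex for any Riemannian metric on any neighborhood of it.*

*Proof.* For a form $Q$ on $\mathbb R^4$, write $h_Q(x,v)=D^2Q(x)(v,v)$.

*Step 1: a convex form with twenty degenerate directions.* Let $\ell_1,\dots,\ell_6$ be linear forms on $\mathbb R^4$, any four of them independent, and let $\Psi=\sum\ell_j^4$. Then
$$h_\Psi(x,v)=12\sum_j\ell_j(x)^2\ell_j(v)^2 .$$
On $S^3\times S^3$ this vanishes exactly when three of the $\ell_j$ vanish at $x$ and the other three vanish at $v$. Up to signs there are twenty zeros $(x_a,v_a)$, and the lines $\mathbb Rx_a$ are distinct. Each zero is a nondegenerate minimum, because the six products $\ell_j(x)\ell_j(v)$ are local coordinates there.

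Put $Q=\Psi^k$ and $m=4k$. Since $(d\Psi(x)v)^2\le\frac43\Psi h_\Psi$, the functions $h_Q$ and $h_\Psi$ are comparable on $S^3\times S^3$. Choose $k$ so large that forms of degree $m$ can have arbitrary $3$-jets at any twenty distinct points of projective space.

For $g=(g_a)\in GL_4(\mathbb R)^{20}$ near the identity, choose a form $Q_g$ of degree $m$ which agrees with $Q\circ g_a$ to third order at $g_a^{-1}x_a$, for every $a$. A smooth right inverse of the interpolation map lets us take $Q_g$ smooth in $g$, with $Q_{\rm id}=Q$. The function $h_{Q_g}$ vanishes together with its differential at the pairs $(g_a^{-1}x_a,g_a^{-1}v_a)$, and it is $C^2$-close to $h_Q$. Hence, on $S^3\times S^3$, it is comparable with the squared distance to these pairs, normalized and taken with all signs. The comparison is uniform in $g$. In particular $Q_g$ is convex, and it is positive outside the origin.

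Let $\xi_a=dQ(x_a)\neq0$. Since $v_a\in\ker D^2Q(x_a)$, Euler's identity gives $\xi_a(v_a)=0$. Passing to $Q_g$ replaces $(\xi_a,v_a)$ by $(\xi_a\circ g_a,g_a^{-1}v_a)$. The group $GL_4(\mathbb R)$ acts transitively on
$$\Sigma=\{(\xi,v):\xi\ne0,\ v\ne0,\ \xi(v)=0\},$$
so the twenty pairs can be moved freely and independently in small open subsets of $\Sigma$.

A matrix $L$ with $\xi(Lv)=0$ on a nonempty open subset of $\Sigma$ has an open set of eigenvectors, and so is scalar. Moving fifteen of the pairs one at a time, we can therefore arrange that
$$\xi_a(Lv_a)=0\ \text{ for all }a\quad\Longrightarrow\quad L\text{ is scalar}.\tag{4.4}$$
We rename the resulting form and data as $Q,x_a,v_a,\xi_a$. The construction $g\mapsto Q_g$ applies to this new $Q$ as well.

*Step 2: the function.* For small $z=(z_1,z_2)$ put
$$S=\operatorname{diag}(1,-1,0,0),\qquad A_1=0,\qquad A_2=z_1S .$$
Choose covectors $\eta_a$, independent of $\xi_a$, with $\eta_a(v_a)=0$, and let $\xi_a(z)=\xi_a+z_2\eta_a$. Choose smooth vectors $v_a(z)$, with $v_a(0)=v_a$, which are annihilated by the two independent covectors $\xi_a(z)$ and $\eta_a-z_1\xi_a(z)\circ S$. Then, for $r=1,2$ and all small $z$,
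$$(\partial_{z_r}\xi_a)(v_a)=\xi_a(A_rv_a).$$

By transitivity there are smooth matrices $g_a(z)$, with $g_a(0)=I$, which carry the initial pairs to $(\xi_a(z),v_a(z))$. Write $Q_z=Q_{g(z)}$ and $x_a(z)=g_a(z)^{-1}x_a$. Differentiate the identity $dQ_z(x_a(z))=\xi_a(z)$ and evaluate it on $v_a(z)\in\ker D^2Q_z(x_a(z))$. We find that
$$b_r(z,x,v):=(\partial_{z_r}dQ_z)(x)v-dQ_z(x)(A_rv)$$
vanishes at each $(x_a(z),v_a(z))$. By Step 1 and homogeneity, $b_r^2\le C|x|^mh_{Q_z}(x,v)$.

Define
$$f(x,z)=Q_z(x)+z_1^{5m}+z_2^{5m}.$$
This chart is adapted to $f$. Consider the connection with $\nabla_{\partial_{z_r}}\partial_{x_i}=\nabla_{\partial_{x_i}}\partial_{z_r}=A_r\partial_{x_i}$ and all other coefficients zero. On a vector $(v,\zeta)\in\mathbb R^4\times\mathbb R^2$, the Hessian of $f$ is at least
$$h_{Q_z}(x,v)+2\sum_r\zeta_rb_r-C|x|^m|\zeta|^2\ge-C'f|\zeta|^2 .$$
By Theorem 3.3, $f$ is generalized convex near $0$.

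*Step 3: the curvature of a convexifying connection.* Let $\nabla$ be any connection with $H=H^\nabla_f\ge0$ near $0$. At the point $(0,z)$, denote by $T_z(\zeta)$ the $x$-component of $\Gamma(\zeta,\zeta)$, and by $B_r(z)v$ the $x$-component of $\Gamma(\partial_{z_r},v)$.

Put $\tau=|z|$ and $\sigma=\tau^{5m-5}$. At the points $(\tau^5u,z)$ with $u$ bounded, we have
$$d_xf=\sigma\,dQ_z(u),\qquad d_zf=O(\sigma\tau^4),\qquad D_z^2f=O(\sigma\tau^3),$$
and $\Gamma$ differs from its value at $(0,z)$ by $O(\tau^5)$. Thus, for $|\zeta|=1$,
$$0\le H(\zeta,\zeta)=\sigma\big[-dQ_z(u)T_z(\zeta)+O(\tau^3)\big].$$
If $T_z(\zeta)\neq0$, take for $u$ the unit vector in its direction. Since $dQ_z(u)u=mQ_z(u)\geq c>0$, we obtain $T_z(\zeta)=O(\tau^3)$. Consequently $H(\zeta,\zeta)=O(\sigma\tau^3)$ for all bounded $u$.

Now take $u=x_a(z)$ and $v=v_a(z)$. Since $h_{Q_z}$ and $b_r$ vanish there,
$$H(v,v)=O(\sigma),\qquad H(v,\partial_{z_r})=\sigma\big[\xi_a(z)\big((A_r-B_r)v_a(z)\big)+O(\tau^4)\big].$$
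The Cauchy–Schwarz inequality for $H$ gives $\xi_a(z)((A_r-B_r)v_a(z))=O(\tau^{3/2})$. By (4.4), which persists uniformly for small $z$, the trace-free part of $A_r-B_r$ is $O(\tau^{3/2})$. Its $1$-jet at $z=0$ therefore vanishes.

Since $T_z=O(\tau^3)$, the curvature operator $R(\partial_{z_1},\partial_{z_2})$ at the origin preserves the $z$-plane. On the quotient it induces
$$\partial_{z_1}B_2-\partial_{z_2}B_1+[B_1,B_2]=S+\lambda I$$
for some real $\lambda$. So it has a nonzero real eigenvalue. The curvature operators of a Riemannian metric are skew-symmetric and have no such eigenvalue. Hence $\nabla$ is not the Levi-Civita connection of a Riemannian metric.

Finally, replace $f$ by its Taylor polynomial of degree $5m+1$. This polynomial is generalized convex near $0$ by Corollary 3.5(i). At the points used in Step 3, its first and second derivatives differ from those of $f$ by $O(\sigma\tau^5)$, so the estimates for $H$ and their conclusion remain valid. □

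## 5 Conclusions

At a minimum point of finite type there are exactly two obstructions to generalized convexity. The function may fail to be comparable with a sum of even powers in every chart, or $\kappa$ may equal $+\infty$. If neither occurs, the polynomial connection (3.4) makes the function convex near the point, and such local connections can be glued on the manifold.

Two questions are left open. The first is to find a criterion for minimum points which are not of finite type, in particular for non-isolated ones. The second is to find the least corank at which affine and Riemannian convexity differ near a minimum point of finite type. By Theorems 4.1 and 4.2, it lies between three and six.

## References

[1] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. I, Birkhäuser, 1985.

[2] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

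[3] N. Boumal, C. Criscitiello, Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972 (2026).

[4] M. Kolář, *Generalized models and local invariants of Kohn–Nirenberg domains*, arXiv:math/0703058 (2007).

[5] C. L. Pripoae, G. T. Pripoae, *Differential and affine differential invariants for convexity on differentiable manifolds*, Proc. Balkan Conference on Oper. Research (Constanţa, 2005), Bucharest, 2007, 165–170.

[6] C. L. Pripoae, G. T. Pripoae, *Invexity vs. generalized convexity*, BSG Proc. **18**, Geometry Balkan Press, 2011, 86–93.

[7] C. L. Pripoae, G. T. Pripoae, *Generalized convexity in the affine differential setting*, BSG Proc. **21** (DGDS-2013, Bucharest), 156–166.

[8] T. Rapcsák, *Smooth Nonlinear Optimization in $\mathbb R^n$*, Kluwer, 1997.

[9] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J. **40** (1991), 1267–1275.

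[10] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer, 1994.

[11] V. A. Vasiliev, *Asymptotics of exponential integrals, Newton's diagram and the classification of minimal points*, Funct. Anal. Appl. **11** (1977), 163–172.

[12] Y. Wang, K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434 (2024).
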